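# Compressed Sensing Phase Transitions: The Critical Window and Its Dispersion

Claude

*Autonomous unpublished manuscript*

***Abstract*—The replica method describes optimal compressed sensing by a scalar Gaussian channel, whose signal-to-interference-plus-noise ratio (SINR) minimizes a potential. At a phase transition the potential has two minimizers, and neither the prediction nor its known proofs say what happens. This paper resolves the transition for i.i.d. Gaussian matrices, every signal distribution with finite moments, and almost every SNR. In a window of order $\sqrt n$ measurements the SINR is random. Each instance jumps directly from one minimizer to the other, at a location that is asymptotically Gaussian with an explicit variance $V$. Consequently, reaching any detection error rate inside the jump with probability $1-\epsilon$ takes $\rho n+\sqrt{nV}\,Q^{-1}(\epsilon)+o(\sqrt n)$ measurements. The mutual information and the law of the information density are also determined up to $o(\sqrt n)$, at every sampling rate.**

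## I. Introduction

Consider a vector $\mathbf x\in\mathbb R^n$ with i.i.d. entries, observed through $m\approx\rho n$ measurements

$$\mathbf y=A\mathbf x+\sigma\mathbf w,\qquad \sigma^2=1/\mathsf{snr}.\tag{1}$$

Reeves and Gastpar [1] argued that one number, an effective SINR, captures the difficulty of recovering $\mathbf x$. The replica analysis of Guo and Verdú [2] predicts that this number minimizes

$$\Gamma(s)=\sigma^2s+2I_X(s)-\rho\log s,\tag{2}$$

where $I_X(s)$ is the mutual information of a scalar Gaussian channel. The resulting formulas for the mutual information and the minimum mean-squared error (MMSE) have since been proved [3]–[5].

These theorems locate the phase transitions, where the minimizer jumps, but do not describe them. They give the mutual information up to $o(n)$, and the MMSE only away from a jump. They leave open how wide a transition is, whether intermediate error levels occur inside it, and how many measurements a given reliability requires.

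We answer these questions. To our knowledge, comparable scaling laws in noisy compressed sensing were not known for optimal recovery. They are known for convex recovery from noiseless measurements [6], iterative erasure decoding [7], and channel coding [8], from which we borrow the word *dispersion*. For sublinear sparsity, an all-or-nothing threshold is known to first order [9]. Related results in statistical physics include central limit theorems for spin glass free energies [10] and the selection of a phase by the disorder in random-field models [11].

The proof builds on several existing ideas. The Gaussian approximation of one new measurement is from Reeves and Pfister [3]. The Hamilton–Jacobi view of mutual information is due to Mourrat [12]. Integration along an expanding flow is used in adaptive interpolation [13], and Lindeberg's method was applied to (1) in [14] to prove universality. The main new steps are a comparison argument accurate to $o(\sqrt n)$ and a replacement of measurements by scalar observations in two phases at once.

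### A. Problem Formulation

The entries of $\mathbf x$ are copies of a nonconstant $X\sim p_X$ with $\mathbb EX^2=1$ and all moments finite. The entries of $A$ are i.i.d. $\mathcal N(0,1/n)$, and $\mathbf w$ is standard Gaussian. For each $n$, measurements are taken from one infinite sequence, so problems with different $m$ are nested.

Let $\hat{\mathbf x}=\mathbb E[\mathbf x|A,\mathbf y]$. The *information density* and the *empirical SINR* are

$$\imath(m)=\log\frac{p(\mathbf y|\mathbf x,A)}{p(\mathbf y|A)},\qquad \hat s(m)=\frac{\|\mathbf y-A\hat{\mathbf x}\|^2}{n\sigma^4}.$$

For sparsity pattern recovery, assume that $\kappa=\Pr[X\ne0]\in(0,1)$ and let $S^*=\{i:x_i\neq0\}$. The detection error rate of an estimate $\hat S$ is the larger of $|S^*\setminus\hat S|/|S^*|$ and $|\hat S\setminus S^*|/|\hat S|$. Let $P(n,m,D)$ be the largest probability, over all algorithms, that this rate is at most $D$. Let $m^*(n,D,\epsilon)$ be the least $m$ with $P(n,m,D)\ge1-\epsilon$.

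**Notation:** $Q$ is the standard Gaussian tail function, $\Rightarrow$ is convergence in distribution, and $\|\cdot\|_2$ is the $L^2$ norm of a random variable. Positive constants $c,C$ depend only on $(p_X,\rho,\sigma)$. Throughout, $n$ is sufficiently large.

### B. Overview of Main Results

We realize all scalar channels at once as $Y_s=sX+B_s$, with $B$ a Brownian motion independent of $X$. Put

$$J_s=\log\frac{p(Y_s|X)}{p(Y_s)},\qquad I_X(s)=\mathbb EJ_s,\qquad \mathsf{mmse}(s)=\mathbb E\,\mathrm{Var}(X|Y_s).$$

Let $D_{\rm scalar}(s)$ be the minimum of $\max(\Pr[\hat S=0|X\ne0],\Pr[X=0|\hat S=1])$ over randomized tests $\hat S$ based on $Y_s$. This normalizes false alarms as in the vector problem.

Call $(\rho,\mathsf{snr})$ *regular* if $\Gamma$ has $k\le2$ global minimizers and $\Gamma''>0$ at each. For almost every SNR, all $\rho$ are regular (Proposition 1). List the minimizers $s_i$ in increasing order, and set

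$$E_i=\mathsf{mmse}(s_i),\qquad H(v)=\tfrac12\log(1+v/\sigma^2),\qquad \mathcal I=I_X(s_1)+\rho H(E_1)-\tfrac12s_1E_1.$$

Here $\mathcal I$ is the replica mutual information. Let $(\xi_i)_{i\le k}$ be centered Gaussian with

$$\mathrm{Cov}(\xi_i,\xi_l)=\mathrm{Cov}(J_{s_i},J_{s_l})+\tfrac12|s_i-s_l|\,E_k.\tag{3}$$

The proof shows that this is a valid covariance. A phase transition is the case $k=2$, and its *dispersion* is

$$V=\frac{\mathrm{Var}(J_{s_2}-J_{s_1})-(s_2-s_1)\,\mathsf{mmse}(s_2)}{\big(\frac12\log(s_2/s_1)\big)^2}.\tag{4}$$

**Theorem 1.** *Let $(\rho,\mathsf{snr})$ be regular, and let $m=\rho n+a\sqrt n+o(\sqrt n)$ with $a\in\mathbb R$. The following statements hold, and the limits in (a) and (b) hold jointly over any finite set of values of $a$.*

*(a)* **Information Density:**
$$\frac{\imath(m)-n\mathcal I}{\sqrt n}\Rightarrow\min_{i\le k}\{aH(E_i)+\xi_i\},$$
*and the expectations converge.*

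*(b)* **SINR:** *If $k=1$, then $\hat s(m)\Rightarrow s_1$. If $k=2$, then $V>0$ and*
$$\hat s(m)\Rightarrow\begin{cases}s_1,&a<a_*,\\ s_2,&a>a_*,\end{cases}\qquad a_*=\frac{2(\xi_2-\xi_1)}{\log(s_2/s_1)}\sim\mathcal N(0,V).$$

*(c)* **Decoupling:** *Let $\phi$ be a measurable vector-valued function of polynomial growth and $\psi$ a bounded Lipschitz function. Put $\bar\psi(s)=\mathbb E\,\psi(\phi(X),\mathbb E[\phi(X)|Y_s])$. Then, in $L^1$,*
$$\frac1n\sum_{i=1}^n\psi\big(\phi(x_i),\mathbb E[\phi(x_i)|A,\mathbf y]\big)-\bar\psi(\hat s(m))\to0,\qquad \frac1n\|\mathbf x-\hat{\mathbf x}\|^2-\mathsf{mmse}(\hat s(m))\to0.$$

*(d)* **Number of Measurements:** *If $k=2$ and $D_{\rm scalar}(s_2)<D<D_{\rm scalar}(s_1)$, then $P(n,m,D)\to1-Q(a/\sqrt V)$. Hence, for every $\epsilon\in(0,1)$,*
$$m^*(n,D,\epsilon)=\rho n+\sqrt{nV}\,Q^{-1}(\epsilon)+o(\sqrt n).$$

Table I shows the case $a=0$. Away from a transition, the information density fluctuates as it would for $n$ scalar channels at the effective SINR. At a transition that analogy fails, because it misses the second term in the numerator of (4).

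TABLE I
BEHAVIOR AT $m=\lfloor\rho n\rfloor$

| Quantity | One minimizer | Phase transition |
|---|---|---|
| Limiting SINR | $s_1$ | $s_1$ or $s_2$, equally likely |
| Limiting MMSE | $E_1$ | $(E_1+E_2)/2$ |
| Mutual information, up to $o(\sqrt n)$ | $n\mathcal I$ | $n\mathcal I-\sqrt{nV/(8\pi)}\,\log(s_2/s_1)$ |

Section II constructs comparison functions from the scalar problem. Section III gives finite-length estimates, which Section IV turns into bounds on the mutual information. Section V proves Theorem 1.

## II. The Scalar Setting

We use that $I_X'=\mathsf{mmse}/2$, and that $\mathsf{mmse}$ is continuous and strictly decreasing on $[0,\infty)$ and smooth on $(0,\infty)$ [15]. Thus

$$s\Gamma'(s)=\sigma^2s+s\,\mathsf{mmse}(s)-\rho.\tag{5}$$

**Proposition 1.** *For almost every $\mathsf{snr}$, the pair $(\rho,\mathsf{snr})$ is regular for all $\rho>0$. If $(s\,\mathsf{mmse}(s))'<-\sigma^2$ for some $s$, then $\Gamma$ has more than one minimizer for some $\rho$.*

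*Proof.* A minimizer with $\Gamma''=0$ also has $\Gamma'''=0$. By (5), $-\sigma^2$ is then a critical value of $(s\,\mathsf{mmse}(s))'$. Such values form a null set by Sard's theorem.

Each minimizer $s$ gives a supergradient $(s,-\log s)$ of the concave function $(\sigma^2,\rho)\mapsto\min\Gamma$. Three minimizers therefore give a superdifferential with nonempty interior. These interiors are disjoint at distinct points, so there are only countably many such points.

Finally, suppose the minimizer is unique for every $\rho$. It is then continuous in $\rho$, and by (5) it takes every positive value. Since $\Gamma''\ge0$ at a minimizer, $(s\,\mathsf{mmse}(s))'\ge-\sigma^2$ everywhere. ∎

In particular, a transition exists at every large SNR whenever the message passing stability coefficient $\sup_s s\,\mathsf{mmse}(s)$ of [1] exceeds the MMSE dimension $\lim_{s\to\infty}s\,\mathsf{mmse}(s)$.

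From now on $(\rho,\mathsf{snr})$ is regular. Let $H^*(u)=\frac12(\sigma^2u-1-\log(\sigma^2u))$. For $v>-\sigma^2$ and $u>0$,

$$H(v)\le H^*(u)+uv/2,\tag{6}$$

with equality exactly when $u=1/(\sigma^2+v)$. On compact sets, the gap is at least a constant times $(u-1/(\sigma^2+v))^2$.

Put $u_i=s_i/\rho=1/(\sigma^2+E_i)$. The function $I_X(s)+\rho H^*(s/\rho)$ equals $\Gamma(s)/2$ plus a constant, and its minimum is $\mathcal I$. Define planes and lines

$$\ell_i(r,t)=\mathcal I+(r-\rho)H(E_i)+tE_i/2,\qquad t_i(r)=u_i(\rho-r).$$

Below, $r$ is a sampling rate and $t$ is the SNR of additional scalar observations.

**Proposition 2.** *There are $\delta>0$, $t_*>s_k$ and smooth functions $F_i$ on $\mathcal R=[0,\rho+\delta/2]\times[0,t_*+1]$ such that, with $\nu_i=2\partial_tF_i$:*

*(i) $\nu_i>-\sigma^2$ and $\partial_rF_i=H(\nu_i)$. The plane $\ell_i$ is tangent to $F_i$ along $t=t_i(r)$.*

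*(ii) $\min_iF_i(0,t)\le I_X(t)$, and $F_i<0$ for $t\ge t_*$.*

*(iii) If $k=2$, then $\nu_1-\nu_2\ge c$ on $\mathcal R$, and $F_{3-i}-F_i\ge c(\rho-r)$ along $t=t_i(r)$.*

*Proof.* Take

$$F_i(r,t)=\mathcal I+\delta H^*(u_i)-(\rho+\delta-r)\,H^*\Big(\frac{t+\delta u_i}{\rho+\delta-r}\Big).$$

Then $\nu_i=(\rho+\delta-r)/(t+\delta u_i)-\sigma^2$. Differentiation gives (i) and the first claim of (iii). Along the $i$th line,

$$\frac d{dr}(F_{3-i}-F_i)=H(\nu_{3-i})-u_i\nu_{3-i}/2-H^*(u_i)\le-c,$$

and $F_1=F_2$ at $(\rho,0)$. This proves (iii).

One large $t_*$ gives the second claim of (ii) for all $\delta\le1$. As $\delta\to0$, the function $I_X-F_i(0,\cdot)$ tends to $(\Gamma-\min\Gamma)/2$ in $C^2$ on compact subsets of $(0,\infty)$. It vanishes with its derivative at $s_i$. Since $\Gamma''(s_i)>0$, it is nonnegative on a fixed neighborhood of $s_i$ for small $\delta$. Near $t=0$ we have $F_i(0,t)<0$ for small $\delta$. On the remaining compact set the limit is positive. This proves (ii). ∎

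## III. Finite-Length Estimates

Give the decoder $j$ measurements and the process $\mathbf z_t=t\mathbf x+\mathbf B_t$ up to time $t$, where $\mathbf B$ is an independent Brownian motion in $\mathbb R^n$. Call this information $\mathcal F_{j,t}$. We always have $j\le Cn$ and $t\le C$. With $\mathbf d=\mathbf x'-\mathbf x$, the information density is

$$\imath(j,t)=-\log\int\exp\Big(\frac{\mathbf w\cdot A\mathbf d}{\sigma}-\frac{\|A\mathbf d\|^2}{2\sigma^2}+\mathbf B_t\cdot\mathbf d-\frac t2\|\mathbf d\|^2\Big)\,p_X^{\otimes n}(d\mathbf x').$$

Let $\hat{\mathbf x}$ now be the posterior mean given $\mathcal F_{j,t}$, and let $\langle\cdot\rangle$ denote the posterior average. As functions of $(j,t)$, define

$$U=\frac{\mathbf x-\hat{\mathbf x}}{\sqrt n},\quad e=\|U\|^2,\quad \Sigma=\langle UU^T\rangle,\quad I=\mathbb E\,\imath,\quad M=\mathbb Ee,\quad\theta=\mathbb E\|\Sigma\|_F^2.$$

We have $M\le1$, and each moment of $\|U\|$, $\|A\|$ and $\|\mathbf w\|/\sqrt n$ is bounded. Itô's formula and the standard derivative formulas for the Gaussian channel [15], [16] give

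$$d\imath=\sqrt n\,U\cdot d\mathbf B+\tfrac n2e\,dt,\qquad \partial_tI=nM/2,\qquad\partial_tM=-n\theta.\tag{7}$$

So $I$ is concave in $t$. It is concave in $j$ because conditioning reduces the entropy of the next measurement.

For an $\mathcal F_{j,t}$-measurable vector $\mathbf b$, Cauchy–Schwarz gives

$$\mathbb E(\mathbf b\cdot U)^2\le(\theta\,\mathbb E\|\mathbf b\|^4)^{1/2}.\tag{8}$$

If $p\le p'$ coordinatewise, then $\mathbf b=U(p)-U(p')$ is $\mathcal F_{p'}$-measurable, and

$$e(p)-e(p')=\|\mathbf b\|^2+2\,\mathbf b\cdot U(p'),\qquad\mathbb E\|\mathbf b\|^2=M(p)-M(p').\tag{9}$$

A new measurement is equivalent to observing $(\mathbf g,\tilde y)$, where $\tilde y=\mathbf g\cdot U+\sigma w$ and $(\mathbf g,w)$ is standard Gaussian. Given $\mathcal F_{j,t}$, the vector $\tilde y\,\Sigma\mathbf g$ has mean inner product $\|\Sigma\|_F^2$ with $U$. Its mean squared norm is at most $3\|\Sigma\|_F^2(\sigma^2+\mathrm{tr}\,\Sigma)$. Estimating $U$ by a multiple of this vector, and then using Cauchy–Schwarz, we obtain

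$$M(j,t)-M(j+1,t)\ge\mathbb E\frac{\|\Sigma\|_F^2}{3(\sigma^2+\mathrm{tr}\,\Sigma)}\ge c\,\theta(j,t)^2.\tag{10}$$

### A. Adding One Observation

The next result has an error that is linear in $\Delta$, even after conditioning on the signal. Both features are needed later.

**Proposition 3.** *Let $v\in[0,1]$ be $\mathcal F_{j,t}$-measurable. Put $u=1/(\sigma^2+v)$ and $\Delta=\mathbb E(e-v)^2+\theta$. Then*

$$\imath(j+1,t)-\imath(j,t)=H(v)+\tfrac u2(\mathbf g\cdot U+\sigma w)^2-\tfrac12w^2-\varepsilon.\tag{11}$$

*If $v$ is constant, and $\mathbf g'$ is the standardized Brownian increment, then*

$$\imath(j,t+u/n)-\imath(j,t)=\sqrt u\,\mathbf g'\cdot U+\tfrac u2e-\varepsilon.\tag{12}$$

*In each case the remainder satisfies*

$$\mathbb E\varepsilon\ge0,\qquad\mathbb E\big|\mathbb E[\varepsilon|\mathbf x,\mathcal F_{j,t}]\big|\le C\Delta,\qquad\mathbb E\varepsilon^2\le C\Delta^{1/4},\qquad\mathbb E|\varepsilon|^3\le C.$$

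*Proof.* Condition on $\mathcal F_{j,t}$. For (11), let $\mathbb Q$ be the law under which $\tilde y\sim\mathcal N(0,1/u)$ is independent of $\mathbf g$. For (12), the new observation is $\sqrt u\,U+\mathbf g'$, and we take $\mathbb Q=\mathcal N(0,I_n)$.

Let $L_U$ be the density of the new observation given $U$, relative to $\mathbb Q$, and let $L=\langle L_U\rangle$. The increment equals $\log L_U-\log L$. This gives (11) and (12) with $\varepsilon=\log L$, whose mean is a relative entropy.

Let $U'$ be an independent posterior copy of $U$, and $e'=\|U'\|^2$. Let $G=\{|e-v|\le\sigma^2/4\}$. For $U,U'\in G$, Gaussian integration shows that $\mathbb E_{\mathbb Q}L_UL_{U'}$ equals

$$\big[(1-u\,U\cdot U')^2-u^2(e-v)(e'-v)\big]^{-1/2}\quad\text{or}\quad\exp(u\,U\cdot U'),$$

respectively. The bracket is at least $u^2\sigma^4/2$. In both cases, therefore,

$$\big|\mathbb E_{\mathbb Q}L_UL_{U'}-1-u\,U\cdot U'\big|\le C\big[(U\cdot U')^2+(e-v)^2+(e'-v)^2\big].$$

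Put $\tilde\Delta=\langle(e-v)^2\rangle+\|\Sigma\|_F^2$, which has mean $\Delta$. We have $\langle1_{G^c}(1+e)\rangle\le C\tilde\Delta$. Since $\langle U\rangle=0$, also $\|\langle1_GU\rangle\|\le C\tilde\Delta$.

For a function $\psi(U)\in[-1,1]$, write $L_\psi=\langle\psi L_U\rangle$, $L_\psi^G=\langle\psi1_GL_U\rangle$ and $L^G=\langle1_GL_U\rangle$. Averaging the last display over $G\times G$ yields

$$\big|\mathbb E_{\mathbb Q}L^G_\psi(L^G-1)\big|\le C\tilde\Delta,\qquad\mathbb E_{\mathbb Q}(L^G-1)^2\le C\tilde\Delta.$$

Since $\mathbb E_{\mathbb Q}L_U\log L_U\le C(1+e)$, the log-sum inequality gives

$$\mathbb E_{\mathbb Q}L\log L\le\mathbb E_{\mathbb Q}L^G\log\frac{L^G}{\langle1_G\rangle}+C\langle1_{G^c}(1+e)\rangle\le C\tilde\Delta.$$

Now let $\vartheta(l)=\min(l-1,1)$. Because $|L_\psi|\le L$ and $|L^G_\psi|\le L^G$, we have pointwise

$$|L_\psi|\,|\log L-\vartheta(L)|\le C(L\log L-L+1),$$
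$$|L_\psi\vartheta(L)-L^G_\psi(L^G-1)|\le3(L-L^G)+(L^G-1)^2.$$

Thus $|\mathbb E_{\mathbb Q}L_\psi\log L|\le C\tilde\Delta$. Taking $\psi$ to be the sign of $\mathbb E[\varepsilon|\mathbf x,\mathcal F_{j,t}]$ proves the second bound.

The negative part of the increment has an exponential tail, since $\mathbb E[L/L_U]=1$. By Jensen's inequality, the increment is at most the average over $U'$ of $\log L_U-\log L_{U'}$, which has bounded moments. Hence $\mathbb E|\varepsilon|^3\le C$. Pinsker's inequality gives $\mathbb E|\varepsilon|\le C\sqrt\Delta$, and $\mathbb E\varepsilon^2\le(\mathbb E|\varepsilon|\,\mathbb E|\varepsilon|^3)^{1/2}$. ∎

Taking $v=M$ gives

$$H(M)-C(\mathrm{Var}\,e+\theta)\le I(j+1,t)-I(j,t)\le H(M).\tag{13}$$

### B. Variance of the Information Density

The first bound below appears for $t=0$ in [3, Lemma 11].

**Proposition 4.** *We have $\mathrm{Var}\,\imath(j,t)\le Cn$. Moreover, there is a bounded nondecreasing function $\omega$, independent of $n$, with $\omega(0+)=0$, such that for $t<t'$,*

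$$\mathrm{Var}\big(\imath(j,t')-\imath(j,t)\big)\le n\,\omega(\eta),$$

*where $\eta=t'-t+M(j,t)-M(j,t')+\theta(j,t)+\theta(j,t')$.*

*Proof.* First fix $\mathbf x$. The gradients of $\imath$ with respect to $\mathbf w$, $\mathbf B_t$ and $\sqrt nA$ are

$$\frac{\sqrt n}\sigma AU,\qquad\sqrt n\,U,\qquad\frac1\sigma\mathbf wU^T+\frac{\sqrt n}{\sigma^2}A(UU^T+\Sigma).$$

By the Gaussian Poincaré inequality, the expected conditional variance of $\imath$ is at most $Cn$. For the increment, (9) and Cauchy–Schwarz improve this to $Cn\sqrt\eta$.

For the dependence on $\mathbf x$ we use the Efron–Stein inequality. Keep the Gaussian variables fixed, and let $\mathbf a_i$ be column $i$ of $A$. Then

$$\partial_{x_i}\imath=N_t:=\mathbb E[\mathbf a_i\cdot\mathbf w/\sigma+B_{t,i}\,|\,\mathcal F_{j,t}],\qquad\partial_{x_i}^2\imath\le\|\mathbf a_i\|^2/\sigma^2+t.$$

Resample $x_i$, and let $d$ be its change. Taylor's inequality at each of the two endpoints shows that the change in $\imath$ has bounded fourth moment. This proves the first claim.

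The variable $N_t$ is a function of the data alone: it is coordinate $i$ of $A^T(\mathbf y-A\hat{\mathbf x})/\sigma^2+\mathbf z_t-t\hat{\mathbf x}$. By exchangeability of the coordinates, $\mathbb E(N_{t'}-N_t)^2\le C\sqrt\eta$.

The change in $\imath(j,t')-\imath(j,t)$ is the integral of $N_{t'}-N_t$ along the segment between the two values of $x_i$. Moving along this segment shifts the Gaussian law of the data. On the event $\{|d|,\|\mathbf a_i\|\le b\}$, with $b\geq1$, the likelihood ratio of this shift has second moment at most $\exp(Cb^4)$. On that event the change therefore has $L^1$ norm at most $Cb\exp(Cb^4)\eta^{1/4}$. Let $\eta\to0$ and then $b\to\infty$. The fourth moment bound shows that the change tends to zero in $L^2$, uniformly in $n$. Summing over $i$ completes the proof. ∎

### C. Concentration of the Squared Error

**Proposition 5.** *There is a sequence $h_n$ with $n^{-1/3}\le h_n=o(n^{-1/4})$ that has the following property. If $n^{-1/2}\le h\le\min(h_n,t/2)$ and $\Omega=M(j,t-2h)-M(j,t+2h)$, then*

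$$\mathrm{Var}\,e(j,t)\le C\Big(\Omega^2+\theta(j,t)+h_n^2+\frac{1\{h<h_n\}}{nh^2}\Big).$$

*Proof.* Suppress $j$. By (7), there are $t_-<t<t_+$ with $h\le|t_\pm-t|\le2h$ and $\theta(t_\pm)\le\Omega$. Let $e_\pm$ be the average of $e$ between $t$ and $t_\pm$. By (7) and Proposition 4,

$$\|e_\pm-M\|_2^2\le C\Big(\Omega^2+\frac{\omega(2h+2\Omega+\theta)+h}{nh^2}\Big).$$

For $t'\in[t,t_+]$, the vector $\mathbf b$ in (9) has $\mathbb E\|\mathbf b\|^4\le C\sqrt\Omega$. The average of $\theta$ on this interval is at most $\Omega/(nh)$. So (8), (9) and Young's inequality give

$$\|(e_+-e)_+\|_2^2\le C\Omega^{3/4}(nh)^{-1/2}\le C\big(\Omega^2+(nh)^{-4/5}\big).$$

On the other side, let $\mathbf b$ be the average of $U(t')-U(t)$ over $t'\in[t_-,t]$, and put $\beta=(\mathbb E\|\mathbf b\|^4)^{1/2}$. By (9), $e_--e\ge\|\mathbf b\|^2+2\mathbf b\cdot U$. By (8), $\|\mathbf b\cdot U\|_2\le\theta^{1/4}\beta^{1/2}$. It follows that $\beta\le2\|e_--e\|_2+4\sqrt\theta$, and so

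$$\|(e-e_-)_+\|_2\le2\theta^{1/4}\beta^{1/2}\le\tfrac12\|e_--e\|_2+5\sqrt\theta.$$

Now use $|e-M|\le|e_+-M|+|e_--M|+(e_+-e)_++(e-e_-)_+$, and absorb $\frac12\|e-M\|_2$ on the left. For $h\le n^{-1/4}$ this gives

$$\mathrm{Var}\,e\le C\Big(\Omega^2+\theta+\frac{\omega(2h+2\Omega+\theta)+n^{-1/10}}{nh^2}\Big).$$

Define $h_n$ by $nh_n^4=\omega(5n^{-1/6})+n^{-1/10}$. The case $h<h_n$ follows because $\omega$ is bounded. For $h=h_n$, the last term is at most $Cn^{-1/3}$, so it is absorbed if $\Omega^2+\theta\ge n^{-1/3}$. Otherwise it is at most $h_n^2$. ∎

## IV. Rigorous Bounds

### A. Mutual Information

By (7) and (13), the mutual information approximately solves the differential equation in Proposition 2. We compare it with the exact solutions $\ell_i$ and $F_i$, evaluated at $r=j/n$. Note that $nh_n^2=o(\sqrt n)$.

**Proposition 6.** *Let $j/n\le\rho+\delta/2$. For every interval $\mathcal J\subset[0,t_*+1]$,*

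$$\int_{\mathcal J}\big(I(j,t)-n\ell_i\big)\,dt\le C.\tag{14}$$

*For $0<t\le t_*+1$,*

$$I(j,t)\ge n\min_iF_i-C\Big(nh_n^2+\frac1t+\frac1{\max(|F_1-F_2|,n^{-1/2})}\Big),\tag{15}$$

*where the last term is omitted if $k=1$.*

*Proof.* By (6), (7) and (13),

$$I(j+1,t)\le I(j,t+u_i/n)+H^*(u_i)+\tfrac{u_i}2\big[M(j,t)-M(j,t+u_i/n)\big].$$

The bracket has integral at most $u_i/n$ over any interval. The function $n\ell_i$ satisfies the same recursion with equality and no bracket. Also $I(0,t)=nI_X(t)\le n\ell_i(0,t)$ by concavity. Iteration proves (14).

For (15), first let $k=2$. With a large constant $K$, define

$$\Phi(j,t)=\frac{nF_1+nF_2-\Lambda}2-\frac{K^2}t-Kjh_n^2,\qquad\Lambda=\sqrt{n^2(F_1-F_2)^2+K^2n}.$$

Since $\Lambda-n|F_1-F_2|\le K^2n/\Lambda$, it suffices to prove $I\ge\Phi$. In this proof $c$ and $C$ do not depend on $K$.

The inequality holds at $j=0$ by Proposition 2. Suppose it first fails at $j$, and let $t$ minimize $(I-\Phi)(j,\cdot)$. Then $0<t<t_*$, because $I\ge0$. Also

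$$I(j,t)-I(j-1,t)<\Phi(j,t)-\Phi(j-1,t).\tag{16}$$

At this point put

$$p=\frac12-\frac{n(F_1-F_2)}{2\Lambda},\qquad d=\min(t,\Lambda/n),\qquad\alpha=\frac{K^2}{nd^2}.$$

Then $p(1-p)=K^2n/(4\Lambda^2)$, and the first-order condition reads

$$M=p\nu_1+(1-p)\nu_2+\frac{2K^2}{nt^2}.$$

Since $M\le1$, we have $\alpha\le C$, that is, $d\ge cK/\sqrt n$. On the relevant range, $H'\geq c$ and $H''\le-c$. As $\nu_1-\nu_2\ge c$, we obtain

$$H(M)\ge pH(\nu_1)+(1-p)H(\nu_2)+c\alpha=\partial_j\Phi+Kh_n^2+c\alpha.\tag{17}$$

Take $h=\min(h_n,d/\sqrt K)$. For large $K$, this is admissible in Proposition 5. Moreover, $t$ and $\Lambda$ change by at most a factor of two within distance $4h$ of $t$, and there $|\partial_t^2\Phi|\le Cn(1+\alpha/d)$. Up to an additive constant, $\Phi(j,\cdot)$ touches the concave function $I(j,\cdot)$ from below at $t$. Hence

$$\Omega\le Ch(1+\alpha/d),\qquad\theta\le C(1+\alpha/d)/n.$$

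Proposition 5 now gives $\mathrm{Var}\,e+\theta\le C(h_n^2+\alpha/K)$. The same bound holds for $|\partial_j^2\Phi|$ on $[j-1,j]$. Concavity in $j$, together with (13) and (17), yields

$$\begin{aligned}I(j,t)-I(j-1,t)&\ge I(j+1,t)-I(j,t)\\&\ge\Phi(j,t)-\Phi(j-1,t)+(K-C)h_n^2+(c-C/K)\alpha.\end{aligned}$$

For large $K$ this contradicts (16).

If $k=1$, the same argument applies with $\Phi=nF_1-K^2/t-Kjh_n^2$, $p=1$ and $d=t$. ∎

### B. Concentration in Each Phase

For a large constant $T$, let $m_T=\lfloor\rho n-T\sqrt n\rfloor$.

**Proposition 7.** *There is a shift $\varsigma\in[0,n^{-2/3}]$ such that, with $t_{i,j}=t_i(j/n)+\varsigma$ and*

$$\Delta_j=\sum_{i\le k}\Big[\mathbb E\big(e(j,t_{i,j+1})-E_i\big)^2+\theta(j,t_{i,j+1})\Big],$$

*we have $\sum_{j<m_T}\Delta_j\le C\sqrt n/T+o(\sqrt n)$.*

*Proof.* Put $d_j=\rho-j/n$ and $h=\min(h_n,cd_j)$, with $c$ small. For large $T$, $h\ge n^{-1/2}$. Consider the concave function $I(j,\cdot)-n\ell_i$ within distance $5h$ of $t_i(j/n)$. By Proposition 2 and (15), it is at least $-\Theta$, where $\Theta=C(nh_n^2+1/h)$. By (14), its average is at most $\Theta$.

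A nonnegative concave function is at most twice its average. So our function is $O(\Theta)$, and its derivative is $O(\Theta/h)$ within distance $4h$. On that range,

$$|M-E_i|\le C\gamma_j,\qquad\gamma_j=h_n+\frac1{\sqrt n\,d_j}.$$

By Proposition 5, each bracket in $\Delta_j$ is at most $C(\gamma_j^2+\theta(j,t_{i,j+1}))$. We have $\sum_j\gamma_j^2\le C(nh_n^2+\sqrt n/T)$.

Finally, (7) shows that the average of $\sum_{i,j}\theta(j,t_{i,j+1})$ over $\varsigma\in[0,n^{-2/3}]$ is at most $Cn^{-1/3}\sum_j\gamma_j\le Cn^{5/12}$. Choose a shift that does no worse than this average. ∎

## V. The Critical Window

For $a\in\mathbb R$ and $b\ge0$, define

$$f_n(a,b)=\frac{\imath(\lfloor\rho n+a\sqrt n\rfloor,\ b/\sqrt n)-n\mathcal I}{\sqrt n},\qquad\lambda_i(a,b)=aH(E_i)+bE_i/2.$$

By (7) and (11), $\mathbb E|f_n(p)-f_n(p')|\le C\|p-p'\|+o(1)$. Apply (14) on an interval of length $n^{-1/2}$, and (15) at $b+1$. With Proposition 4 this gives

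$$\limsup_n\big\|f_n(a,b)-\min_i\lambda_i(a,b)\big\|_2\le C,\tag{18}$$

where $C$ does not depend on $(a,b)$.

We first find the joint law of $f_n$ at one distant point in each phase. We then show that these values determine the whole window.

### A. Replacing Measurements by Scalar Observations

**Proposition 8.** *The matrix (3) is positive semidefinite, and $V>0$ if $k=2$. At each fixed argument, the characteristic function of the vector $\big((f_n-\lambda_i)(-T,u_iT)\big)_{i\le k}$ is within $O(1/T)+o(1)$ of that of $(\xi_i)_{i\le k}$.*

*Proof.* We write the proof for $k=2$; for $k=1$, delete the index $2$. Let $Z_j$ have coordinates

$$Z_{j,0}=\sum_{\mu\le j}(w_\mu^2-1),\qquad Z_{j,i}=\imath(j,t_{i,j})-n\ell_i(j/n,t_{i,j}),\quad i=1,2.$$

Coordinate $0$ is used only to prove $V>0$. Define $Z_j^\circ$ in the same way, with $j$ measurements but with times $t_{i,j+1}$.

Adding one common measurement gives $Z_{j+1}=Z_j^\circ+R$. Alternatively, add a fresh scalar observation of $\mathbf x$ of duration $u_1/n$ to both systems, and another of duration $(u_2-u_1)/n$ to the second system only. This gives a vector $Z_j^\circ+R'$ with the law of $Z_j$.

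Let $U_i,e_i$ refer to the point $(j,t_{i,j+1})$. Proposition 3 with $v=E_i$ gives

$$\begin{aligned}R_0&=w^2-1,&R_i&=\tfrac{u_i}2(\mathbf g\cdot U_i+\sigma w)^2-\tfrac12w^2-\varepsilon_i,\\ R_0'&=0,&R_i'&=\mathbf g_i\cdot U_i+\tfrac{u_i}2(e_i-E_i)-\varepsilon_i',\end{aligned}$$

where the $\mathbf g_i$ are centered Gaussian with $\mathbb E\,\mathbf g_i\mathbf g_l^T=\min(u_i,u_l)I_n$.

Condition on $\mathbf x$ and the existing observations. Apart from the remainders, $R_i$ and $R_i'$ have exactly the same mean, namely $u_i(e_i-E_i)/2$. Given $\mathbf x$, the new observations are independent of the existing ones. So Proposition 3 shows that the two conditional means differ by $O(\Delta_j)$ in $L^1$.

The first system's observations are contained in the second's. Hence (8) gives $\|U_1\cdot U_2-e_2\|_2\le C\Delta_j^{1/4}$. Up to $O(\Delta_j^{1/8})$ in $L^1$, the conditional second moments can therefore be computed by dropping the remainders and setting $e_i=E_i$ and $U_1\cdot U_2=E_2$. The results are:

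| Entry | $(0,0)$ | $(0,i)$ | $(i,i)$ | $(1,2)$ |
|---|---|---|---|---|
| $R$ | $2$ | $\sigma^2u_i-1$ | $u_iE_i$ | $(u_1+u_2)E_2/2$ |
| $R'$ | $0$ | $0$ | $u_iE_i$ | $u_1E_2$ |

Let $W$ be the first of these matrices minus the second. Fix $\zeta\in\mathbb R^3$ and put $\chi_j=\mathbb E\exp(\mathrm i\,\zeta\cdot Z_j/\sqrt n)$. Third moments of $R$ and $R'$ are bounded, so Taylor expansion about $Z_j^\circ$ gives

$$\chi_{j+1}=\Big(1-\frac{\zeta^TW\zeta}{2n}\Big)\chi_j+O\Big(\frac{\Delta_j}{\sqrt n}+\frac{\Delta_j^{1/8}}n+n^{-3/2}\Big).$$

By Proposition 7 and Jensen's inequality, the errors sum to $O(1/T)+o(1)$ over $j<m_T$.

At each end of the recursion, removing the shift $\varsigma$ changes $Z_j$ by $o(\sqrt n)$ in $L^1$. Without the shift, $Z_0$ is a sum of $n$ independent centered copies of $(0,J_{s_1},J_{s_2})$. Therefore

$$\chi_{m_T}=\exp(-\zeta^T\Xi\zeta/2)+O(1/T)+o(1),\qquad\Xi=\mathrm{Cov}(0,J_{s_1},J_{s_2})+\rho W.$$

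The lower block of $\Xi$ is (3). Since $|\chi_{m_T}|\le1$ and $T$ is arbitrary, $\Xi$ is positive semidefinite. Cauchy–Schwarz against coordinate $0$ gives

$$\mathrm{Var}(\xi_2-\xi_1)\ge\sigma^4(s_2-s_1)^2/(2\rho)>0.$$

The left side is the numerator of (4). ∎

### B. Proof of Theorem 1(a)

*Step 1: Monotonicity.* Let $\mathcal S$ be a horizontal or vertical segment in the $(a,b)$ half-plane. By (7) and (10), the average of $\theta$ over $\mathcal S$ tends to zero.

For vertical $\mathcal S$, let $v_n(\mathcal S)$ be the average of $e$ over $\mathcal S$. By (7), the difference quotient of $f_n$ along $\mathcal S$ is $v_n(\mathcal S)/2+o(1)$ in $L^1$.

For horizontal $\mathcal S$, define $v_n(\mathcal S)$ by letting $H(v_n(\mathcal S))$ be the average of $H(e)$. Apply (11) with $v=(1-\|\hat{\mathbf x}\|^2/n)_+$. Since

$$e=\|\mathbf x\|^2/n-\|\hat{\mathbf x}\|^2/n-2\hat{\mathbf x}\cdot U/\sqrt n,$$

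(8) gives $\mathbb E(e-v)^2\le C(\sqrt\theta+1/n)$. The martingale part of a sum of $O(\sqrt n)$ increments is $O(n^{1/4})$ in $L^2$. So the difference quotient is $H(v_n(\mathcal S))+o(1)$ in $L^1$.

By (8) and (9),

$$\mathbb E\big(e(p')-e(p)\big)_+\le C\theta(p')^{1/4}\qquad\text{for }p\le p'.\tag{19}$$

Write $\mathcal S\le\mathcal S'$ if $p\le p'$ for all $p\in\mathcal S$ and $p'\in\mathcal S'$. In that case, Jensen's inequality and (19) give, in probability,

$$H(v_n(\mathcal S'))\le H\big(\mathrm{avg}_{\mathcal S'}\,e\big)\le\mathrm{avg}_{\mathcal S}\,H(e)+o(1)\le H(v_n(\mathcal S))+o(1).$$

*Step 2: The limit equation.* By (18), every subsequence has a further subsequence along which $f_n$ converges in law at the rational points. Call the limit $f$. Define $v(\mathcal S)$ from its difference quotients as above. Almost surely, $\mathcal S\le\mathcal S'$ implies $v(\mathcal S)\ge v(\mathcal S')$.

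Compare $\mathcal S$ with long horizontal segments far to its left and right. By (18), this gives $E_k\le v(\mathcal S)\le E_1$. So $f$ extends to a Lipschitz function, concave in each variable. The convergence in law extends to every finite set of points.

At an interior point of differentiability, compare a short vertical segment ending there with a horizontal one starting there, and then the reverse. We obtain

$$\partial_af=H(2\partial_bf)\quad\text{almost everywhere}.\tag{20}$$

If $k=1$, then $f-\lambda_1$ is constant, and Proposition 8 identifies its law. Assume now that $k=2$.

*Step 3: A variational formula.* We claim that $f$ obeys the classical Hopf–Lax formula

$$f(a,b)=\min_{u_1\le u\le u_2}\big\{f(a-T,b+uT)+TH^*(u)\big\},\qquad T>0.\tag{21}$$

The inequality $\le$ follows from (6) and (20).

For the reverse, let $\tilde f$ be a mollification of $f$. Solve

$$\beta'(\tau)=\frac1{\sigma^2+2\partial_b\tilde f(a-\tau,\beta(\tau))},\qquad\beta(0)=b.$$

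The speed lies in $[u_1,u_2]$. Along this curve,

$$\tilde f(a,b)=\tilde f(a-T,\beta(T))+\int_0^TH^*(\beta')\,d\tau+\int_0^T\big[\partial_a\tilde f-H(2\partial_b\tilde f)\big]d\tau.$$

By concavity in $b$, the flow is expanding: $\partial\beta/\partial b\ge1$. The bracket tends to zero in $L^1_{\rm loc}$ as the mollification is removed. So its contribution vanishes after averaging $b$ over any compact interval in $(0,\infty)$. Convexity of $H^*$ and continuity of $f$ now give (21).

*Step 4: Only the endpoints matter.* Fix $(a,b)$ and put $G_i(u)=(f-\lambda_i)(a-T,b+uT)$, which is concave in $u$. By (6), the expression minimized in (21) is at least

$$\lambda_i(a,b)+G_i(u)+cT(u-u_i)^2,$$

with equality at $u=u_i$.

Again by (6), $\lambda_i$ is strictly the smaller plane in the direction $(-1,u_i)$. So there is $u_*\in(u_1,u_2)$ with $\lambda_1(-1,u_*)=\lambda_2(-1,u_*)$. By (18), the variable $N=\sum_i(|G_i(u_i)|+|G_i(u_*)|)$ is bounded in $L^2$ as $T\to\infty$.

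For $u$ between $u_i$ and $u_*$, concavity gives $G_i(u)\ge G_i(u_i)-CN|u-u_i|$. Restricting (21) to $u\in\{u_1,u_2\}$ therefore changes it by at most $CN^2/T$.

Finally, put $\xi_i^T=(f-\lambda_i)(-T,u_iT)$. On a box of side $cT$ about this point, $f-\lambda_i$ is concave in each variable and bounded in $L^2$. Its difference quotients near the center are thus $O(1/T)$ in $L^2$, and $G_i(u_i)-\xi_i^T\to0$. We conclude that

$$f(a,b)-\min_i\{\lambda_i(a,b)+\xi_i^T\}\to0\quad\text{in probability as }T\to\infty.$$

By Proposition 8, $(\xi_1^T,\xi_2^T)\Rightarrow(\xi_1,\xi_2)$. So every subsequential limit has the law of $\min_i(\lambda_i+\xi_i)$. Setting $b=0$ proves the convergence in (a). The expectations converge by (18). ∎

### C. Proof of Theorem 1(b) and (c)

*Step 1: The squared error.* Fix $\eta>0$. On the axis $b=0$, take $\mathcal S_-=[a-2\eta,a-\eta]$ and $\mathcal S_+=[a+\eta,a+2\eta]$. By (19), $(v_n(\mathcal S_+)-e(m,0))_+\to0$ in $L^1$.

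By (10), some $m'\in[m-n^{1/4},m]$ has $\theta(m',0)\to0$. Then (19) and the moment bounds give

$$M(m,0)\le M(m',0)\le\mathbb Ev_n(\mathcal S_-)+o(1).$$

Together these yield

$$\limsup_n\mathbb E|e(m,0)-v_n(\mathcal S_+)|\le\mathbb E[v(\mathcal S_-)-v(\mathcal S_+)].$$

The right side is zero if $k=1$. If $k=2$, the only kink of $f(\cdot,0)$ is at $a_*$, because $H(E_1)-H(E_2)=\frac12\log(s_2/s_1)$. The right side is then at most $\Pr[|a_*-a|\le2\eta]$, which vanishes with $\eta$.

Thus $e(m,0)$ converges jointly with $f_n$. Its limit is $E_1$ if $k=1$ or $a<a_*$, and $E_2$ otherwise. In particular, $M(m,0)$ has a limit that depends only on $a$. Applying this to $m$ and $m+1$, we get $\theta(m,0)\to0$ from (10).

*Step 2: Removing two columns.* Write $A=[\check A\ \bar A]$ and $\mathbf x=(\check{\mathbf x},\bar{\mathbf x})$, where $\check{\mathbf x}=(x_1,x_2)$. Let $\mathbb P$ be the law of $(\mathbf x,A,\mathbf y)$. Let $\mathbb Q$ be the law obtained when $\mathbf y=\bar A\bar{\mathbf x}+\sigma\mathbf w$. Then

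$$\frac{d\mathbb P}{d\mathbb Q}=\exp\Big(\frac{\mathbf w\cdot\check A\check{\mathbf x}}\sigma-\frac{\|\check A\check{\mathbf x}\|^2}{2\sigma^2}\Big),\qquad\mathbf w=\frac{\mathbf y-\bar A\bar{\mathbf x}}\sigma.\tag{22}$$

The two laws of $(\mathbf x,\bar A,\mathbf y)$ differ only by $\|\check{\mathbf x}\|^2/n$ in the noise variance. Their total variation distance therefore tends to zero. After rescaling, they are also close in total variation to model (1) with $n-2$ columns.

Since moments are bounded, Step 1 applies to the reduced data $(\bar A,\mathbf y)$. For these data $\theta\to0$, and the MMSE has the same limit as for the full data. By Pythagoras, the reduced and full posterior means differ by $o(\sqrt n)$ in probability. So, with $\hat{\mathbf w}=\mathbb E_{\mathbb Q}[\mathbf w|\bar A,\mathbf y]$,

$$\bar s:=\frac{\|\hat{\mathbf w}\|^2}{n\sigma^2}=\hat s(m)+o(1)\quad\text{in probability}.$$

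Let $\tilde{\mathbf w},\tilde{\mathbf w}'$ be independent copies of $\mathbf w-\hat{\mathbf w}$ under the reduced posterior. Since $\theta\to0$, both $\tilde{\mathbf w}\cdot\tilde{\mathbf w}'/n$ and $\tilde{\mathbf w}\cdot\hat{\mathbf w}/n$ tend to zero in probability. Hence $\|\tilde{\mathbf w}\|^2/n=\rho-\sigma^2\bar s+o(1)$.

Under $\mathbb Q$, given $\check{\mathbf x}$, the vector $\check A\check{\mathbf x}$ is an independent $\mathcal N(0,\|\check{\mathbf x}\|^2I_m/n)$ vector. Computing the first two moments over this vector gives, in probability,

$$\Big\langle1\{\|\tilde{\mathbf w}\|^2\le2\rho n\}\exp\big(\tilde{\mathbf w}\cdot\check A\check{\mathbf x}/\sigma\big)\Big\rangle=\exp\big(\|\check{\mathbf x}\|^2(\rho/\sigma^2-\bar s)/2\big)+o(1).$$

Now average (22) over $\bar{\mathbf x}$. The resulting density of $(\check{\mathbf x},A,\mathbf y)$ is at least $g_n-o(1)$ in $\mathbb Q$-probability, where

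$$g_n=\prod_{i=1,2}\exp(x_iz_i-\bar sx_i^2/2),\qquad z_i=\mathbf a_i\cdot\hat{\mathbf w}/\sigma.$$

The $g_n$ are probability densities, and they are uniformly integrable because $\bar s$ is tight. The one-sided bound therefore implies that the $L^1$ distance between the two densities tends to zero.

*Step 3: Averaging over coordinates.* Under $g_n\,d\mathbb Q$, given the reduced data, the pairs $(x_i,z_i)$ are independent copies of $(X,Y_{\bar s})$. The posterior of $(x_1,x_2)$ is the product of the two scalar posteriors.

The function $\bar\psi$ is continuous, and $\hat s(m)$ is symmetric in the coordinates. Expand the second moment of the first expression in (c). By exchangeability, it equals $O(1/n)$ plus the cross term for coordinates $1$ and $2$. That term tends to zero by Step 2. This proves the first limit in (c).

Taking $\phi(x)=x$ and truncating the squared error proves the second. Finally, $\hat s(m)$ is tight and $\mathsf{mmse}$ is continuous and strictly decreasing. So Step 1 gives (b). ∎

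### D. Proof of Theorem 1(d)

Let $\pi_i=\Pr[x_i\ne0|A,\mathbf y]$ and $\pi=\Pr[X\ne0|Y_s]$. Let $\mathcal T(s)$ be the compact convex set of pairs $(\Pr[\hat S=1,X=0],\Pr[\hat S=1,X\ne0])$ attained by scalar tests.

By Step 3 above, the posterior covariance of $1\{x_1\neq0\}$ and $1\{x_2\neq0\}$ tends to zero in $L^1$. Chebyshev's inequality then gives, for any estimate $\hat S$ and in probability,

$$\frac1n\big(|\hat S\setminus S^*|,\ |\hat S\cap S^*|\big)=\frac1n\sum_{i\in\hat S}(1-\pi_i,\ \pi_i)+o(1).$$

The inner product of the average on the right with any $(c_1,c_2)$ is at most $\frac1n\sum_i(c_1(1-\pi_i)+c_2\pi_i)_+$. By (c), this approaches $\mathbb E(c_1(1-\pi)+c_2\pi)_+$ at $s=\hat s(m)$, which is the support function of $\mathcal T(s)$. So the distance from the empirical pair to $\mathcal T(\hat s(m))$ tends to zero. Since $D<D_{\rm scalar}(s_1)$, the probability that an algorithm succeeds while $\hat s(m)$ is closer to $s_1$ than to $s_2$ tends to zero.

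Conversely, since $D>D_{\rm scalar}(s_2)$, some Lipschitz acceptance probability $\varphi(\pi)$ has scalar error below $D$ at $s_2$. Include each index $i$ independently with probability $\varphi(\pi_i)$. By (c), the probability that this rule fails while $\hat s(m)$ is closer to $s_2$ tends to zero.

Thus $P(n,m,D)\to\Pr[a_*<a]$. The formula for $m^*$ follows because $P$ is nondecreasing in $m$. ∎

## VI. Discussion and Future Work

Theorem 1 shows that the description by an effective SINR proposed in [1] remains valid inside a phase transition, provided the SINR is allowed to be random. It is a function of the data, so an optimal decoder knows which phase it is in. The smooth crossover of the average MMSE comes entirely from the random location of the jump.

The dispersion has a simple high SNR interpretation. For the Bernoulli-Gaussian distribution, $J_s-\frac12\log(1+s)\,1\{X\ne0\}$ is bounded in $L^2$, and $s\,\mathsf{mmse}(s)\le1$. So $V\to\kappa(1-\kappa)$ whenever $s_2\to\infty$ with $s_1$ bounded away from $0$ and $\infty$. In that limit the window reflects only the random number of nonzero entries.

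Three questions remain open here. First, for an error rate $D$ outside a jump, the second-order term of $m^*$ depends on fluctuations of the error within one phase, which we do not determine. Second, we give no explicit rate for the $o(\sqrt n)$ terms, and do not find the true width of an individual instance's jump. Third, the results concern optimal recovery and do not supply an efficient algorithm for reaching $s_2$.
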